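\documentclass[a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bn}{\mathbf n}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bG}{\mathbf G}
\newcommand{\bT}{\mathbf T}
\newcommand{\Pt}{\mathbf P_\tau}
\newcommand{\E}{\mathcal E}
\newcommand{\Gin}{\mathcal G_{\rm in}}
\newcommand{\Bin}{B_{\rm in}}
\newcommand{\Div}{\nabla\!\cdot}

\begin{document}

\title{One generic flow determines a three-dimensional Stokes--Darcy
interface with Beavers--Joseph--Saffman coupling}
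\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, in three dimensions, one randomly driven stationary
Stokes--Darcy flow almost surely determines the fluid--porous interface,
the permeability and the Beavers--Joseph--Saffman coefficient. The velocity
is observed only in an arbitrarily small ball of the free-flow region. In two
dimensions, two flows suffice. We assume that both regions are Lipschitz,
that the free-flow region is connected and contains an inlet, and that the
two coefficients are positive constants. No convexity, parametrization or
a priori bound is imposed, and the porous region may reach the outer boundary.
The boundary velocity is any prescribed profile plus a random inlet
perturbation, which may be arbitrarily small. The exceptional set of boundary
velocities depends on the true configuration, but not on the configuration
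compared with it. An explicit three-dimensional example shows that this set
can be nonempty. The proof combines the local overdeterminacy of the slip law
with a median construction for interfaces.
\end{abstract}

\noindent\textbf{Keywords:} Stokes--Darcy systems, interface reconstruction,
Beavers--Joseph--Saffman condition, uniqueness, single measurement

\section{Introduction}
\label{sec:introduction}

A sediment bed under a river, a damaged filter and a porous particle in a
channel all alter the surrounding flow, and one would like to infer their
shape from velocity measurements. The usual model couples the Stokes equations
to Darcy's law through conservation of mass, balance of normal stress and the
Beavers--Joseph--Saffman (BJS) slip law~\cite{BJ,Saffman,JM,LSY}. Zhou, Li, and
Zhu~\cite{ZLZ} developed a level-set method for a regularized form of this
model. They proved that a penalized least-squares problem has a minimizer, and
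they computed interfaces from one, two or three boundary loadings. Their work
raises the question of whether so few flows determine the interface at all.

The closest uniqueness result is due to Jia, Ren, Qu, and Yang~\cite{JRQY}.
In three dimensions, they recover a $C^2$ interface from the local Cauchy data
of \emph{all} flows driven from a boundary patch, the permeability being known.
They also recover the viscosity and a solid obstacle, allow a permeability
tensor, and prescribe the pressure on the outer porous boundary; these
features are not considered here. We know of no uniqueness theorem for the
Stokes--Darcy interface that uses finitely many flows.

For a no-slip obstacle, one measurement is enough~\cite{ACFKO,Ballerini}.
The proof applies an energy identity in the gap between two candidate
obstacles. Friction or penetration destroys the sign in this identity. Already
for the Laplace equation, one measurement need not determine a Robin
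boundary~\cite{CakoniKress}, although two suitable ones do~\cite{Bacchelli}.
For penetrable conductivity inclusions, the classical one-measurement theorems
concern special shapes such as convex polyhedra and
balls~\cite{FriedmanIsakov,KangSeo}; see~\cite{LTY} for further results.
Recent work on single or random inputs for scalar equations
includes~\cite{Random,Polynomial}.

The present work treats the sharp-interface model that underlies~\cite{ZLZ}.
Both regions are Lipschitz, the free-flow region is connected, and the
permeability and BJS coefficient are unknown positive constants. We obtain the
following results.
\begin{itemize}
\item For each true configuration with an inlet, one random flow in three
dimensions, or two in the plane, almost surely distinguishes it from all other
configurations at once (Theorem~\ref{thm:main}). The interface and both
coefficients are determined by the velocity in a small ball of free fluid.
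\item Some restriction on the loading is necessary. In three dimensions there
are porous balls that are invisible to arbitrarily many linearly independent
flows (Theorem~\ref{thm:invisible}).
\end{itemize}

The argument rests on the fact that the BJS law involves only the free-flow
velocity. Given $m$ flows in $\R^d$, it imposes $m(d-1)$ equations on the one
function that describes the interface. When $m(d-1)=2$, generic flows admit no
solution, even locally. This excludes every false interface that enters the
true free-flow region. False interfaces hidden inside the true porous region
are harder to exclude, since we cannot prescribe the continued flow there and
the interface may change with the loading. We show that such interfaces must
share pieces. The pointwise median of finitely many of them then reproduces a
large linear space of flows, which contradicts an energy estimate.

Several tools come from earlier work. The duality proof of Runge approximation
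goes back to Lax~\cite{Lax}. Its combination with generic or random boundary
values to enforce pointwise constraints is used in hybrid
imaging~\cite{AlbertiCapdeboscq,Alberti}. Lemma~\ref{lem:smooth} is an analogue
of the regularity theorems for non-scattering
boundaries~\cite{CakoniVogelius,SaloShahgholian}, with a different proof. The
final energy comparison is of the kind familiar from interior transmission
problems, which also underlie~\cite{JRQY}. To our knowledge, the use of the BJS
law as an overdetermined system and the median construction are new.

Section~\ref{sec:model} sets up the problem and states the main theorem.
Section~\ref{sec:local} analyzes the slip law locally, and
Section~\ref{sec:global} treats hidden interfaces and completes the proof.
Section~\ref{sec:example} gives the invisible inclusions. Three supporting
lemmas are proved in Appendix~\ref{app:support}.

\section{Reconstruction model}
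\label{sec:model}

\subsection{Configurations and interface conditions}

A \emph{Lipschitz set} is a bounded open set that, near each boundary point,
is the region above a Lipschitz graph in suitable orthonormal coordinates.
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a connected Lipschitz set. A
\emph{configuration} $\mathcal C=(\Omega_f,K,\alpha)$ consists of constants
$K,\alpha>0$ and a nonempty connected Lipschitz set $\Omega_f\subset\Omega$
such that $\Omega_p:=\Omega\setminus\overline{\Omega_f}$ is also Lipschitz.
The porous region $\Omega_p$ may be empty or disconnected. We write
\[
 \Gamma:=\Omega\cap\partial\Omega_f=\Omega\cap\partial\Omega_p,\qquad
 \Gamma_f:=\partial\Omega\cap\partial\Omega_f,\qquad
 \Gamma_p:=\partial\Omega\cap\partial\Omega_p,
\]
and denote by $\Gamma_j$ the part of $\Gamma$ that bounds the $j$th component
of $\Omega_p$. Each $\Gamma_j$ is nonempty because $\Omega$ is connected. The
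outward unit normals of $\Omega_f$ and $\Omega_p$ are $\bn$ and $\bn_p$, and
$\Pt:=\mathbf I-\bn\otimes\bn$.

The viscosity is removed from the equations by dividing both pressures by it.
With $\E(\bu):=\frac12(\nabla\bu+\nabla\bu^\top)$,
$\bT:=2\E(\bu)-p\mathbf I$ and $\beta:=\alpha/\sqrt K$, the system reads
\begin{equation}\label{eq:strong}
\begin{aligned}
 \Div\bT&=\mathbf 0, & \Div\bu&=0 &&\text{in }\Omega_f,\\
 \bu_p&=-K\nabla q, & \Div\bu_p&=0 &&\text{in }\Omega_p,\\
 \bu\cdot\bn&=\bu_p\cdot\bn,\qquad & -\bT\bn&=q\,\bn+\beta\Pt\bu\quad
 &&\text{on }\Gamma.
\end{aligned}
\end{equation}
The normal part of the last equation is the stress balance, and its tangential
part is the BJS law. A \emph{loading} is an element of
\[
 \mathcal G:=\Bigl\{\bg\in H^{1/2}(\partial\Omega)^d:
 \int_{\partial\Omega}\bg\cdot\bn_{\partial\Omega}\ds=0\Bigr\}.
\]
It prescribes $\bu=\bg$ on $\Gamma_f$ and $\bu_p\cdot\bn_p=\bg\cdot\bn_p$ on
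$\Gamma_p$. A \emph{Stokes flow} on an open set is a velocity field that
locally solves the first line of \eqref{eq:strong} with some pressure. Stokes
flows and their pressures are real analytic.

\subsection{State equations}

Let $\mathcal U:=\{\bv\in H^1(\Omega_f)^d:\bv=\mathbf 0\text{ on }\Gamma_f\}$.
Then
\begin{equation}\label{eq:restriction}
 \mathcal U=\{\bv|_{\Omega_f}:\bv\in H^1_0(\Omega)^d\}.
\end{equation}
Indeed, the zero extension of $\bv\in\mathcal U$ lies in
$H^1(\R^d\setminus\overline{\Omega_p})^d$, and it extends into $\Omega_p$
because this set is Lipschitz. A \emph{state} with loading $\bg$ is a triple
$(\bu,p,q)\in H^1(\Omega_f)^d\times L^2(\Omega_f)\times H^1(\Omega_p)$ with
$\Div\bu=0$, $\bu=\bg$ on $\Gamma_f$, and
\begin{align}
 \int_{\Omega_f}\bT:\nabla\bv\dx+\int_\Gamma(q\,\bn+\beta\Pt\bu)\cdot\bv\ds&=0
 &&\forall\bv\in\mathcal U,\label{eq:S}\\
 K\int_{\Omega_p}\nabla q\cdot\nabla\psi\dx-\int_\Gamma\psi\,\bu\cdot\bn\ds
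 +\int_{\Gamma_p}\psi\,\bg\cdot\bn_p\ds&=0
 &&\forall\psi\in H^1(\Omega_p).\label{eq:D}
\end{align}
Its \emph{velocity} is $\bu$ in $\Omega_f$ and $-K\nabla q$ in $\Omega_p$.
An \emph{inlet} is an open ball $\Bin$ centered on $\partial\Omega$ with
$\Bin\cap\Omega\subset\Omega_f$. The following lemma is standard;
compare~\cite{LSY}.

\begin{lemma}[Well-posedness]\label{lem:wellposed}
Let $\mathcal C$ have an inlet, and let $\bg\in\mathcal G$ and
$\ell\in\mathcal U'$. The state equations with right-hand side $\ell(\bv)$ in
\eqref{eq:S} have a solution, unique up to adding one constant to both $p$ and
$q$. Modulo this constant, it depends linearly and continuously on
$(\bg,\ell)$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ consist of the solenoidal $\bv\in\mathcal U$ with zero flux
through every $\Gamma_j$. For $\bv\in\mathcal V$, let $q_{\bv}$ solve the
Neumann problem \eqref{eq:D} with $\bu=\bv$ and $\bg=\mathbf 0$. Subtract from
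$\bu$ a solenoidal $H^1(\Omega)^d$ lifting of $\bg$, for which \eqref{eq:D} is
solvable as well. On $\mathcal V$, equation \eqref{eq:S} is then governed by
the form
\[
 2\int_{\Omega_f}\E(\bv):\E(\bw)\dx+\beta\int_\Gamma\Pt\bv\cdot\Pt\bw\ds
 +K\int_{\Omega_p}\nabla q_{\bv}\cdot\nabla q_{\bw}\dx .
\]
It is coercive by Korn's inequality, so the Lax--Milgram theorem gives $\bu$
and $\nabla q$. The constraint operator that defines $\mathcal V$ has closed
range, because the divergence maps $H^1_0(\Omega_f)^d$ onto the $L^2$ functions
of mean zero. Its multipliers are $p$ and the additive constants of $q$. For
zero data, $p$ is constant and \eqref{eq:S} gives $q=p$.
\end{proof}

The inlet loadings form the space
\[
 \Gin:=\{\bG|_{\partial\Omega}:\bG\in C_c^\infty(\Bin)^d,\ \Div\bG=0\}.
\]
Such a field $\bG$ vanishes on $\overline{\Omega_p}$. If
$\bg=\bG|_{\partial\Omega}$, the choice $\bv=\bu-\bG$, $\psi=q$ gives
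\begin{equation}\label{eq:energy}
 2\int_{\Omega_f}|\E(\bu)|^2\dx+\beta\int_\Gamma|\Pt\bu|^2\ds
 +K\int_{\Omega_p}|\nabla q|^2\dx
 =2\int_{\Bin\cap\Omega}\E(\bu):\E(\bG)\dx .
\end{equation}

\subsection{Interface reconstruction}

From now on, $\mathcal C$ is a fixed \emph{true} configuration with
$\Omega_p\ne\emptyset$ and with an inlet $\Bin$. We fix an open ball
$\omega\subset\Omega_f$ with center $x_0$, and a linearly independent sequence
$\bg_1,\bg_2,\ldots\in\Gin$ whose span is $H^{1/2}$-dense in $\Gin$. The number
of flows is
\[
 m:=1\quad\text{if }d=3,\qquad m:=2\quad\text{if }d=2.
\]
An \emph{experiment} is an $m$-tuple $g=(\bg^1,\dots,\bg^m)\in\mathcal G^m$.
Fields attached to an experiment are $m$-tuples, and equations between them are
read componentwise. A configuration $\mathcal C'$ \emph{matches} $g$ if, for
each $l\le m$, it has a state with loading $\bg^l$ whose velocity equals that
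of the true state almost everywhere in $\omega$. We do not assume that $\omega$
or $\Bin\cap\Omega$ lies in the free-flow region of $\mathcal C'$. The
exceptional set is
\[
 \mathcal N:=\{g\in\mathcal G^m:
 \text{some configuration }\mathcal C'\ne\mathcal C\text{ matches }g\}.
\]

\begin{theorem}[Generic uniqueness]\label{thm:main}
Let $\mathcal C$, $\omega$, $(\bg_j)$ and $m$ be as above, and let
$g_*=(\bg_*^1,\dots,\bg_*^m)\in\mathcal G^m$.
\begin{enumerate}
\item[(i)] Let $\xi^l_j$, $l\le m$, $j\ge1$, be independent real random
variables with densities, such that the series
\[
 \bg^l:=\bg^l_*+\sum_{j\ge1}\xi^l_j\,\bg_j
\]
converge almost surely in $H^{1/2}(\partial\Omega)^d$. Then, with probability
one, every configuration $(\Omega_f',K',\alpha')$ that matches
$(\bg^1,\dots,\bg^m)$ satisfies
\[
 \Omega_f'=\Omega_f,\qquad K'=K,\qquad \alpha'=\alpha .
\]
\item[(ii)] The set $\mathcal N$ meets the closure of $g_*+\Gin^m$ in a
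relatively meagre set.
\end{enumerate}
\end{theorem}

For example, $\xi_j^l$ may be uniform on $(-\delta_j,\delta_j)$, where the
$\delta_j>0$ are chosen with $\sum_j\delta_j\|\bg_j\|_{H^{1/2}}$ as small as we
wish. For exact data, the least-squares velocity misfit over $\omega$ then
almost surely has the true configuration as its only global minimizer.

The proof, completed in Section~\ref{subsec:proof}, works in finite dimensions.
Let $\mathcal Y_n:=\operatorname{span}\{\bg_1,\dots,\bg_n\}$. An
\emph{$n$-slice} is an affine space $g+\mathcal Y_n^m$ with $g\in\mathcal G^m$.
A subset of a slice is \emph{negligible} if it is Lebesgue null and meagre.
A set in $\mathcal G^m$ is \emph{thin} if it is a Suslin set and, for some $n$,
it meets every $n$-slice in a negligible set. Suslin sets are universally
measurable and have the Baire property~\cite[Theorems 21.6 and 21.10]{Kechris}.
Fubini's theorem therefore gives a thin set probability zero in (i). The
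Kuratowski--Ulam theorem~\cite[Theorem 8.41]{Kechris}, its analogue for
category, makes it meagre in (ii). Hence it suffices to cover $\mathcal N$ by
countably many thin sets.

\section{Local analysis of the slip law}
\label{sec:local}

\subsection{Adjoint equations and density of states}

Let $J$ be the space of polynomial Stokes flows of degree at most four. If
$\bu$ is a Stokes flow near $x$, the fourth-order Taylor polynomial $j_x\bu$ of
$\bu(x+\cdot)$ belongs to $J$. We write $\bu[\bg]$ for the true free-flow
velocity with loading $\bg$.

\begin{lemma}[Runge approximation]\label{lem:runge}
\begin{enumerate}
\item[(a)] For each $x\in\Omega_f$ and all large $n$, the map
$\bg\mapsto j_x\bu[\bg]$ sends $\mathcal Y_n$ onto $J$.
\item[(b)] Every $\bh\in L^2(\Gamma)^d$ with zero flux through each $\Gamma_j$
is an $L^2(\Gamma)$-limit of traces $\bu[\bg]|_\Gamma$ with
$\bg\in\bigcup_n\mathcal Y_n$.
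\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be a ball centered at $x$ with $\overline B\subset\Omega_f$. Let
\[
 \ell(\bv):=\int_B\mathbf f\cdot\bv\dx+\int_\Gamma\mathbf k\cdot\bv\ds,
 \qquad \mathbf f\in L^2(B)^d,\quad\mathbf k\in L^2(\Gamma)^d,
\]
and suppose that $\ell(\bu[\bg])=0$ for $\bg\in\bigcup_n\mathcal Y_n$, hence for
all $\bg\in\Gin$. Let $(\bw,\pi,r)$ be the solution from
Lemma~\ref{lem:wellposed} with right-hand side $\ell$ and zero loading. For
$\bg=\bG|_{\partial\Omega}$, test its equations with $(\bu[\bg]-\bG,q)$ and the
state equations with $(\bw,r)$. Subtraction gives
\[
 \ell(\bu[\bg]-\bG)=-2\int_{\Omega_f}\E(\bw):\E(\bG)\dx .
\]
The left side vanishes when $\bG$ is supported in a ball $B_1\subset\Bin$
centered on $\partial\Omega$ and disjoint from $B$. Thus the zero extension of
$\bw$ is a Stokes flow in $B_1$. By analyticity, $\bw=\mathbf 0$ in the
connected set $\Omega_f\setminus\overline B$, and we may take $\pi=0$ there.

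For (a), let $\mathbf k=\mathbf 0$. Test the adjoint equation with
$\chi\mathbf z$, where $\mathbf z$ is a polynomial Stokes flow and
$\chi\in C_c^\infty(\Omega_f)$ equals one near $\overline B$. Since $\bw$ is
solenoidal and supported in $\overline B$, we obtain
$\int_B\mathbf f\cdot\mathbf z\dx=2\int_B\E(\bw):\E(\mathbf z)\dx=0$. Hence
$\mathbf z$ is an $L^2(B)$-limit of fields $\bu[\bg]$. By interior estimates,
their Taylor polynomials are dense in the finite-dimensional space $J$, and so
fill it.

For (b), let $\mathbf f=\mathbf 0$. Then $\bw=\mathbf 0$ and $\pi=0$ throughout
$\Omega_f$, the function $r$ is locally constant, and $\mathbf k=r\bn$. Thus
$\mathbf k$ is orthogonal to $\bh$, which proves (b).
\end{proof}

\subsection{Interfaces across which the flow continues}

An $m$-tuple of Stokes flows \emph{slips at $x$} if there are $\beta'\in\R$ and
a smooth hypersurface $S\ni x$, with unit normal $\bn$, such that
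\begin{equation}\label{eq:slip}
 \Pt\bigl(2\E(\bu^l)\bn+\beta'\bu^l\bigr)(y)=O(|y-x|^4)
 \qquad\text{for }y\in S,\quad l\le m .
\end{equation}
To apply this notion to Lipschitz interfaces, we must find smooth points on
them. For a Stokes flow $\bu$, set
\[
 D_{\bu}:=\det\bigl(\bu,\E(\bu)\bu,\dots,\E(\bu)^{d-1}\bu\bigr).
\]

\begin{lemma}[Smooth pieces]\label{lem:smooth}
Let $(\bu',p',q')$ be a state of a configuration $\mathcal C'$. Let
$V\subset\Omega$ be a connected open set that meets $\Gamma'$. Suppose that
$\bu'=\bu$ in $V\cap\Omega_f'$, where $\bu$ is a Stokes flow in $V$ with
$D_{\bu}\not\equiv0$. Then a nonempty relatively open part of $\Gamma'\cap V$
is a $C^\infty$ hypersurface.
\end{lemma}

\begin{proof}
If $D_{\bu}=0$ on $\Gamma'\cap V$, apply Lemma~\ref{lem:zeros}. Otherwise,
shrink $V$ to a cylinder in which $D_{\bu}\ne0$ and $\Gamma'$ is the graph of a
Lipschitz function $f$. Choose the pressure $p$ of $\bu$ to agree with $p'$, and
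put $E:=2\E(\bu)$ and $\bb:=\beta'\bu$. Since $D_{\bu}\ne0$, no eigenvector of
$E$ is orthogonal to $\bb$. By \eqref{eq:S}, at almost every point of
$\Gamma'\cap V$,
\begin{equation}\label{eq:critical}
 E\bn+\bb=\lambda\bn\ \text{ for some }\lambda\in\R,
 \qquad E\bn\cdot\bn=p-q' .
\end{equation}
By \eqref{eq:D}, $\int_{\Omega_p'}(K'\nabla q'+\bu)\cdot\nabla\psi\dx=0$ for
$\psi\in C_c^\infty(V)$. Flattening the graph and reflecting evenly gives a
uniformly elliptic equation in divergence form whose right side is the
divergence of a locally bounded field. By the De Giorgi--Nash
theorem~\cite[Theorem 8.24]{GT}, $q'$ is continuous up to $\Gamma'\cap V$.

At a given point, at most one unit vector satisfies \eqref{eq:critical}.
Indeed, two solutions $\bn_1\ne\bn_2$ would give
\[
 0=E(\bn_1-\bn_2)\cdot(\bn_1+\bn_2)=(\lambda_1-\lambda_2)(1+\bn_1\cdot\bn_2).
\]
If $\lambda_1=\lambda_2$, then $\bn_1-\bn_2$ is an eigenvector with eigenvalue
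$\lambda_1$, and it is orthogonal to $\bb=(\lambda_1-E)\bn_1$. If
$\bn_2=-\bn_1$, then $\bn_1$ is an eigenvector parallel to $\bb$, so another
eigenvector is orthogonal to $\bb$. Both cases are impossible. The data in
\eqref{eq:critical} are continuous and the unit sphere is compact. Hence the
solution exists at every point of $\Gamma'\cap V$ and is continuous. Therefore
$f$ is $C^1$ and $\lambda$ is continuous.

The number $\lambda$ is not an eigenvalue of $E$, since $\bb$ lies in the range
of $\lambda-E$. Thus $\bn=(\lambda-E)^{-1}\bb$, and $\lambda$ solves the secular
equation (compare~\cite{ForsytheGolub})
\[
 \varphi(x,\lambda):=|(\lambda-E(x))^{-1}\bb(x)|^2=1,
 \qquad\text{where}\quad
 \partial_\lambda^2\varphi=6\,|(\lambda-E)^{-2}\bb|^2>0 .
\]
If $\partial_\lambda\varphi\ne0$ at some point of the interface, apply the
implicit function theorem to $\varphi=1$. Otherwise apply it to
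$\partial_\lambda\varphi=0$. In both cases $\lambda$, and hence $\bn$, is near
some interface point the restriction of a smooth function of $x$. There
$\nabla f$ is a smooth function of $(y',f(y'))$, so $f$ is smooth.
\end{proof}

In particular, suppose that $m$ states of $\mathcal C'$ continue across
$\Gamma'\cap V$ in this way and that $D_{\bu^1}\not\equiv0$. Then the BJS law
shows that the continued flows slip at some point of $V$.

\subsection{Generic flows do not slip}

We use the following dimension count twice.

\begin{lemma}[Dimension count]\label{lem:count}
Let $\mathcal S$ be a slice and $W\subset\R^s$ an open set. Let $\Phi(w,g)$ be a
smooth map from $W\times\mathcal S$ to a finite-dimensional space. Assume that,
for each $w$, it is affine in $g$ with rank at least $s+1$. Then
$\{g:\Phi(w,g)=0\text{ for some }w\}$ is negligible.
\end{lemma}

\begin{proof}
Locally in $w$, select $s+1$ components of $\Phi$ with rank $s+1$. Their zero
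set is a manifold of dimension $\dim\mathcal S-1$. Its projection to
$\mathcal S$ is a countable union of compact null sets.
\end{proof}

\begin{lemma}[Overdeterminacy of the slip law]\label{lem:noslip}
Let $g\mapsto\bu_g$ be an affine map from a slice $\mathcal S$ to $m$-tuples of
Stokes flows on an open set $V$. Suppose that $g\mapsto j_x\bu_g$ maps
$\mathcal S$ onto $J^m$ for every $x\in V$. Then the set of $g$ for which
$\bu_g$ slips somewhere in $V$ is negligible.
\end{lemma}

\begin{proof}
After one of finitely many permutations of the coordinates, the surface in
\eqref{eq:slip} is parametrized by $\gamma(t)=x+(t,f(t))$ with $f(0)=0$. Its
orientation can be absorbed in the sign of $\beta'$. Condition \eqref{eq:slip}
says that the cubic Taylor polynomials at $t=0$ of
\begin{equation}\label{eq:residual}
 \partial_i\gamma(t)\cdot\bigl(2\E(\bu^l_g)\bn+\beta'\bu_g^l\bigr)(\gamma(t)),
 \qquad i<d,\quad l\le m,
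\end{equation}
vanish. Let $\Phi(w,g)$ collect their coefficients. Here $w$ consists of $x$,
$\beta'$ and the Taylor coefficients of $f$ of orders one to four. For $d=3$
there are $2\cdot10=20$ equations and $3+1+14=18$ parameters. For $d=2$ there
are $2\cdot4=8$ equations and $2+1+4=7$ parameters. By Lemma~\ref{lem:count}, it
remains to show that, for fixed $w$, the left side of \eqref{eq:slip} realizes
every third-order jet of a tangential field as $\bu^l$ ranges over the
polynomial Stokes flows of degree at most four.

This statement is invariant under rigid motions, so let $x=0$ and
$\nabla f(0)=0$. For a homogeneous flow $\bu$ of degree $k+1$, the expression
\eqref{eq:residual} equals $(\partial_du_i+\partial_iu_d)(t,0)+O(|t|^{k+1})$.
Let $\bb(t)$ be any $\R^{d-1}$-valued homogeneous polynomial of degree $k$.
Choose a homogeneous polynomial $c(t)$ of degree $k+1$ with
$2\Delta_tc=\nabla_t\cdot\bb$. Let $\bv$ be the harmonic $\R^{d-1}$-valued
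polynomial with $\bv=\mathbf 0$ and $\partial_d\bv=\bb-\nabla_tc$ on
$\{x_d=0\}$, and set
\[
 \bu(t,x_d):=\Bigl(\bv(t,x_d),\
 c(t)-\int_0^{x_d}\nabla_t\cdot\bv(t,\sigma)\,\mathrm d\sigma\Bigr).
\]
Then $\Div\bu=0$ and $\Delta u_d=2\Delta_tc-\nabla_t\cdot\bb=0$. Thus $\bu$ is a
homogeneous Stokes flow of degree $k+1$ with zero pressure, and
$\partial_du_i+\partial_iu_d=b_i$ on $\{x_d=0\}$. Taking $k=0,1,2,3$ in turn
proves the claim.
\end{proof}

\begin{lemma}[No false interface in the free flow]\label{lem:outer}
Outside countably many thin sets of experiments, every matching configuration
satisfies $\Omega_f\subset\Omega_f'$, and its velocities equal the true ones in
$\Omega_f$.
\end{lemma}

\begin{proof}
Surjectivity in Lemma~\ref{lem:runge}(a) is an open condition on $x$. Hence
$\Omega_f$ is covered by countably many balls on each of which it holds with a
fixed $n$. The experiments whose true flows $\bu$ slip somewhere in such a ball
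form an $F_\sigma$ set, because $w$ ranges over a $\sigma$-compact space. This
set is thin by Lemma~\ref{lem:noslip}. The closed sets $\{D_{\bu^1}(x_0)=0\}$
and $\{\operatorname{curl}\bu^1(x_0)=0\}$ are thin as well, since for large $n$
they are proper algebraic subsets of each $n$-slice.

Let $g$ avoid all these sets, and let $\mathcal C'$ match $g$. Darcy velocities
are curl-free, while $\operatorname{curl}\bu^1$ vanishes on no open set. Hence
$\omega\cap\Omega_p'=\emptyset$, and so $\omega\subset\Omega_f'$. The
velocities agree on the component $U$ of $\Omega_f\cap\Omega_f'$ that contains
$\omega$. If $U\ne\Omega_f$, then $\partial U$ contains a point of
$\Omega_f\cap\Gamma'$. In a small cylinder $V\subset\Omega_f$ about this point,
$V\cap\Omega_f'$ is connected and therefore lies in $U$. By
Lemma~\ref{lem:smooth}, the true flows slip somewhere in $V$, a contradiction.
\end{proof}

\section{Interfaces hidden in the porous region}
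\label{sec:global}

\subsection{Admissible classes}

We divide the configurations with $\Omega_f\subsetneq\Omega_f'$ into countably
many classes that are stable under medians. An \emph{atlas} consists of a
constant $L$, finitely many cylinders $Q_j=\{|y'|<r_j,\ |y_d|<h_j\}$, each in
its own orthonormal coordinates, and an open set $O^\circ$, the \emph{core}.
The core is the union of the \emph{tops} $Q_j\cap\{y_d>h_j/2\}$ and finitely
many balls. An open set $O$ \emph{fits} the atlas if
\[
 O^\circ\subset O,\qquad
 \overline O\subset O^\circ\cup\bigcup_j\tfrac12\overline{Q_j},\qquad
 O\cap Q_j=\{y\in Q_j:y_d>f_j(y')\},
\]
where $f_j$ is $L$-Lipschitz and $|f_j|\le h_j/2$. Such a set is Lipschitz. If
finitely many sets fit one atlas, each point of their intersection lies in the
core or is joined to it by a vertical segment within the intersection.

A \emph{class} $\mathcal K$ is specified by a fluid atlas and a porous atlas
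with the following properties.
\begin{itemize}
\item The fluid core is connected and meets the true interface $\Gamma$.
\item Each component of the porous core contains the top of a cylinder of the
porous atlas that is contained in $\Omega$.
\end{itemize}
The class consists of all configurations $\mathcal C'$ for which
$\Omega_f\subset\Omega_f'$ and the sets $\Omega_f'$, $\Omega_p'$ fit the
respective atlases. The constants $K',\alpha'>0$ are unrestricted, and the
porous atlas may be empty.

Countably many classes contain all configurations with
$\Omega_f\subsetneq\Omega_f'$. To see this, cover $\partial\Omega_f'$ and
$\partial\Omega_p'$ by the halves of small graph cylinders with rational
centers and sizes, and with frames from a fixed countable dense set. Include a
cylinder inside $\Omega$ for each porous component, and take $L$ to be an
integer. Cover the remaining compact parts by rational balls, and add further
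rational balls to make the core connected within each component. Finally, the
connected set $\Omega_f'$ contains a point of $\Gamma$, and we add a rational
ball containing it.

\subsection{Shared pieces of interface}

In this subsection and the next, we fix a class $\mathcal K$ and an $n$-slice
$\mathcal S$, where $n$ is so large that Lemma~\ref{lem:runge}(a) holds at
$x_0$. Let $A_0$ be the set of $g\in\mathcal S$ matched by a member of
$\mathcal K$. For each $g\in A_0$, choose such a member, with regions
$\Omega_f^g,\Omega_p^g$, interface $\Gamma^g$ and constants
$\kappa_g:=1/K_g$ and $\beta_g$. Let $(\bu_g,p_g,q_g)$ be its matching states,
normalized by $p_g(x_0)=0$. The choice need not be measurable.

In $\Omega_f$, the pair $(\bu_g,p_g)$ is the true one and is therefore linear in
$g$. Finite intersections of the sets $\Omega_f^g$ are connected. By
analyticity, for every finite family $(g_i)$ in $A_0$,
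\begin{equation}\label{eq:R1}
 \sum_ic_ig_i=0\quad\Longrightarrow\quad
 \sum_ic_i(\bu_{g_i},p_{g_i})=0\ \text{ in }\bigcap_i\Omega_f^{g_i}.
\end{equation}

\begin{lemma}[Shared pieces]\label{lem:shared}
Every non-negligible subset of $A_0$ contains a non-negligible set $A$ with the
following property. If $g,g'\in A$, then almost every point of
$\Gamma^g\cap\Omega_f^{g'}$ lies in a rational ball $B$ for which
\[
 \{g''\in A:\Omega_f^{g''}\cap B=\Omega_f^g\cap B\}
\]
is non-negligible.
\end{lemma}

\begin{proof}
Start with the given subset. For each rational ball $B$, delete the $g$ with
$B\subset\Omega_f^g$ if they form a negligible set. Only a negligible set is
lost in total. Let $V$ be the union of the remaining sets $\Omega_f^g$. It is
connected, and each of its points has a neighborhood that lies in $\Omega_f^g$
for a non-negligible set of $g$. Such a set spans $\mathcal S$ affinely. Taking
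affine combinations, we obtain for \emph{every} $g\in\mathcal S$ a tuple of
Stokes flows $\widetilde\bu_g$ on $V$. By \eqref{eq:R1}, it is well defined and
affine in $g$, and it equals $\bu_g$ in $\Omega_f^g$ for each remaining $g$.

The linear part of $g\mapsto j_x\widetilde\bu_g\in J^m$ is onto at $x=x_0$. Let
$\Theta(x)$ be a maximal minor that is nonzero there. It is analytic in $V$.
Delete the $g$ with $D_{\bu_g^1}(x_0)=0$, and those for which $\widetilde\bu_g$
slips somewhere in $\{\Theta\ne0\}$. These sets are negligible, the second by
Lemma~\ref{lem:noslip}. For the remaining $g$, Lemma~\ref{lem:smooth} yields
\[
 \Gamma^g\cap V\subset\{\Theta=0\}.
\]
By Lemma~\ref{lem:zeros}, almost every point of $\Gamma^g\cap V$ lies in a
rational ball $B\subset V$ such that $\Omega_f^g\cap B$ is a component $U$ of
$B\setminus\{\Theta=0\}$. There are only countably many pairs $(B,U)$. For each
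pair, delete the $g$ with $\Omega_f^g\cap B=U$ if they form a negligible set.
What remains has the required property.
\end{proof}

\subsection{The median configuration}

\begin{lemma}[One configuration for many loadings]\label{lem:median}
Suppose that $A_0$ is not negligible. Then there are a configuration
$\widehat{\mathcal C}\in\mathcal K$ and a subspace
$\mathcal Y'\subset\mathcal Y_n$ of codimension at most two with the following
property. For every $\bg\in\mathcal Y'$, the configuration
$\widehat{\mathcal C}$ has a state with loading $\bg$ whose velocity equals
$\bu[\bg]$ in $\Omega_f$.
\end{lemma}

\begin{proof}
For $g\in A_0$, set
$z(g):=(g,\kappa_gg,\beta_gg)\in(\operatorname{span}\mathcal S)^3$.

\smallskip\noindent\emph{Step 1: linearity of the Darcy pressures.}
Take a component of the porous core and a cylinder $Q\subset\Omega$ whose top it
contains. Apply Lemma~\ref{lem:shared}. Either all the graphs $\Gamma^g\cap Q$
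coincide, or one of them meets the free-flow region of another in a nonempty
relatively open set. In both cases, after passing to a non-negligible subset,
all the $\Omega_f^g$ coincide in a ball $B\subset Q$ centered on their common
interface. Repeat this for the finitely many components, and call the resulting
set $A$. We claim that, for finite families in $A$,
\begin{equation}\label{eq:R2}
 \sum_ic_iz(g_i)=0\quad\Longrightarrow\quad
 \sum_ic_iq_{g_i}=0\ \text{ in }\bigcap_i\Omega_p^{g_i}.
\end{equation}
Let $r:=\sum_ic_iq_{g_i}$ and let $B$ be one of the balls just found. On the
fluid side of $B$, \eqref{eq:R1} gives $\sum_ic_i\bT_{g_i}=0$ and
$\sum_ic_i\kappa_{g_i}\bu_{g_i}=0$. The normal part of \eqref{eq:S} then shows
that $r$ has zero trace on the interface in $B$. Equation \eqref{eq:D} shows
that the integral of $\nabla r\cdot\nabla\psi$ over the porous side vanishes for
$\psi\in C_c^\infty(B)$. Thus the zero extension of $r$ is harmonic in $B$, so
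it vanishes. By analyticity, $r=0$ on each component of the porous core, and
then on the whole intersection.

\smallskip\noindent\emph{Step 2: choice of the constants.}
Replace $A$ by a non-negligible subset for which $Z:=\operatorname{span}z(A)$ has
the least possible dimension $N$. Then the image of every non-negligible subset
of $A$ spans $Z$. Shrinking $A$ once more, we may assume that it also has the
property in Lemma~\ref{lem:shared}.

Apply Lemma~\ref{lem:count} with $W=(0,\infty)^2$ and
$\Phi((a,b),g):=(g,ag,bg)\bmod Z$. We have $\Phi((\kappa_g,\beta_g),g)=0$ on the
non-negligible set $A$. Hence the rank is at most two at some
$(\widehat\kappa,\widehat\beta)\in W$, and
\[
 \mathcal H:=\{h\in\mathcal Y_n^m:(h,\widehat\kappa h,\widehat\beta h)\in Z\}
\]
has codimension at most two in $\mathcal Y_n^m$. Put
$\widehat K:=1/\widehat\kappa$ and
$\widehat\alpha:=\widehat\beta\,\widehat K^{1/2}$.

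\smallskip\noindent\emph{Step 3: choice of the regions.}
Every proper subspace of $Z$ has a negligible preimage in $A$. We can therefore
choose $g_1,\dots,g_{2N-1}\in A$ successively so that any $N$ of the vectors
$z(g_i)$ form a basis of $Z$. Define
\[
 \widehat\Omega_f:=\bigcup_{|I|=N}\ \bigcap_{i\in I}\Omega_f^{g_i},\qquad
 \widehat\Omega_p:=\bigcup_{|I|=N}\ \bigcap_{i\in I}\Omega_p^{g_i},
 \qquad I\subset\{1,\dots,2N-1\}.
\]
These sets fit the respective atlases: in each cylinder the new graph function
is the pointwise median of the $2N-1$ given ones, and it is again $L$-Lipschitz.
The two sets are disjoint, and together they cover
$\Omega\setminus\bigcup_i\Gamma^{g_i}$. A Lipschitz set is the interior of its
closure, so $\widehat\Omega_p=\Omega\setminus\overline{\widehat\Omega_f}$.
Thus $\widehat{\mathcal C}:=(\widehat\Omega_f,\widehat K,\widehat\alpha)$
belongs to $\mathcal K$.

Call a finite subset of $A$ \emph{spanning} if its image under $z$ spans $Z$.
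We claim that there are countably many spanning sets such that almost every
$x\in\partial\widehat\Omega_f$ lies on $\partial\Omega_f^g$ for all $g$ in one
of them, and likewise for $\partial\widehat\Omega_p$. Indeed, a point
$x\in\partial\widehat\Omega_f$ belongs to $\overline{\Omega_f^{g_i}}$ for all
$i$ in some $I$ with $|I|=N$. If $x$ lies in none of these open sets, then
$\{g_i:i\in I\}$ serves. This covers all $x\in\partial\Omega$. Otherwise, since
$x\notin\widehat\Omega_f$, we have $x\in\Gamma^{g_i}\cap\Omega_f^{g_k}$ for some
$i,k\in I$. For almost every such $x$, Lemma~\ref{lem:shared} supplies a
spanning set that depends only on $i$ and on a rational ball. For
$\partial\widehat\Omega_p$, the points in $\Omega$ have just been treated, and
those on $\partial\Omega$ are handled as in the first case.

\smallskip\noindent\emph{Step 4: construction of the states.}
Let $h\in\mathcal H$. For each spanning set, write
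$(h,\widehat\kappa h,\widehat\beta h)=\sum_gc_gz(g)$, with $g$ ranging over that
set. We require that
\begin{equation}\label{eq:patch}
 (\widehat\bu,\widehat p)=\sum_gc_g(\bu_g,p_g)
 \ \text{ in }\widehat\Omega_f\cap\bigcap_g\Omega_f^g,\qquad
 \widehat q=\sum_gc_gq_g
 \ \text{ in }\widehat\Omega_p\cap\bigcap_g\Omega_p^g .
\end{equation}
By \eqref{eq:R1} and \eqref{eq:R2}, these requirements are consistent. The
finitely many sets $\{g_i:i\in I\}$ already define the fields on open covers of
$\widehat\Omega_f$ and $\widehat\Omega_p$. Hence $\widehat\bu$ and $\widehat q$
are of class $H^1$, $\widehat p$ is of class $L^2$, and the bulk equations hold.
In $\Omega_f$, the field $\widehat\bu$ is the true velocity for $h$. Applying
\eqref{eq:R1} with the coefficients $c_g(\kappa_g-\widehat\kappa)$ and
$c_g(\beta_g-\widehat\beta)$ also gives
\begin{equation}\label{eq:patch2}
 \sum_gc_g\kappa_g\bu_g=\widehat\kappa\,\widehat\bu,\qquad
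 \sum_gc_g\beta_g\bu_g=\widehat\beta\,\widehat\bu
 \qquad\text{in }\widehat\Omega_f\cap\bigcap_g\Omega_f^g .
\end{equation}

It remains to verify the boundary and interface conditions. Take a boundary
point $x$ of $\widehat\Omega_f$ or $\widehat\Omega_p$, with a spanning set as in
Step 3. In a cylinder of the corresponding atlas, all the graphs involved pass
through $x$. The vertical segment above $x$ therefore lies in the set where
\eqref{eq:patch} applies. Lipschitz graphs have the same normal almost
everywhere on their intersection, and traces of $H^1$ functions are vertical
limits almost everywhere. Only countably many states are involved. Summing the
limits in Lemma~\ref{lem:limits} and using \eqref{eq:patch2}, we obtain, almost
everywhere and in the sense of vertical limits,
\begin{equation}\label{eq:limits}
\begin{aligned}
 -\widehat\bT\bn&=\widehat q\,\bn+\widehat\beta\,\Pt\widehat\bu,\qquad
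 &-\nabla\widehat q\cdot\bn_p&=\widehat\kappa\,\widehat\bu\cdot\bn_p
 \quad\text{on }\widehat\Gamma,\\
 \widehat\bu&=h\quad\text{on }\widehat\Gamma_f,
 &-\nabla\widehat q\cdot\bn_p&=\widehat\kappa\,h\cdot\bn_p
 \quad\text{on }\widehat\Gamma_p .
\end{aligned}
\end{equation}

Let $Q$ be a fluid cylinder with graph function $\widehat f$, and let
$\bv\in C_c^\infty(Q\cap\Omega)^d$. For $t>0$,
\[
 \int_{\{y_d>\widehat f+t\}}\widehat\bT:\nabla\bv\dx
 =\int_{\{y_d=\widehat f+t\}}\widehat\bT\bn\cdot\bv\ds .
\]
We have $|\widehat\bT|\le C\sum_{i=1}^{2N-1}|\bT_{g_i}|$, with each $\bT_{g_i}$
extended by zero. Lemma~\ref{lem:limits} therefore provides an integrable
majorant on the right. Letting $t\downarrow0$ and using \eqref{eq:limits} gives
\eqref{eq:S} for this $\bv$. A partition of unity and \eqref{eq:restriction}
give \eqref{eq:S} in general. The same argument in the porous cylinders, with
$\psi\in C_c^\infty(Q)$, gives \eqref{eq:D}. Finally, let $\mathcal Y'$ be the
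projection of $\mathcal H$ onto the first factor of $\mathcal Y_n^m$.
\end{proof}

\subsection{Energy comparison and proof of the main theorem}
\label{subsec:proof}

\begin{lemma}[No hidden interface]\label{lem:inner}
For every class $\mathcal K$, the set $\mathcal N_{\mathcal K}$ of experiments
matched by a member of $\mathcal K$ is thin.
\end{lemma}

\begin{proof}
The set is Suslin by Lemma~\ref{lem:suslin}. We may assume that
$\mathcal K\neq\emptyset$. Choose a small graph cylinder $Q$ about a point of
$\Gamma$, with closure in the fluid core, such that $O:=Q\cap\Omega_p$ is a
connected Lipschitz set. Let $\Sigma:=Q\cap\Gamma$.

Suppose that a member of $\mathcal K$ has a state with loading $\bg\in\Gin$
whose velocity $\widehat\bu$ equals $\bu=\bu[\bg]$ in $\Omega_f$. The right side
of \eqref{eq:energy} is the same for both configurations, and
$O\subset\widehat\Omega_f\setminus\Omega_f$. Subtracting the two identities and
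dropping nonnegative terms gives
\[
 2\int_O|\E(\widehat\bu)|^2\dx
 \le\beta\int_\Gamma|\Pt\bu|^2\ds+K\int_{\Omega_p}|\nabla q|^2\dx
 \le C\|\bu\|_{L^2(\Gamma)}^2 ,
\]
where the last step uses \eqref{eq:D}. The field $\widehat\bu$ is smooth across
$\Sigma$, so its trace from $O$ is $\bu$. No nonzero infinitesimal rigid motion
vanishes on $\Sigma$. Korn's inequality on $O$ thus yields
\begin{equation}\label{eq:compact}
 \|\widehat\bu\|_{H^1(O)}\le C_*\|\bu\|_{L^2(\Gamma)},
\end{equation}
where $C_*$ depends only on $\mathcal C$ and $Q$.

The traces on $\Sigma$ of the fields with $H^1(O)$-norm at most $C_*$ form a
compact set $\mathcal T\subset L^2(\Sigma)^d$. An orthonormal sequence of
tangential fields supported in $\Sigma$ converges weakly to zero, uniformly
against $\mathcal T$. Three sufficiently late terms therefore span a space
$\mathcal X\subset L^2(\Gamma)^d$ with
\[
 |\langle\bh,\mathbf k\rangle_{L^2(\Sigma)}|\le\tfrac14\|\bh\|_{L^2(\Gamma)}
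 \qquad\forall\bh\in\mathcal X,\ \mathbf k\in\mathcal T.
\]
By Lemma~\ref{lem:runge}(b), for large $n$ there is a linear map
$R:\mathcal X\to\mathcal Y_n$ with
$\|\bu[R\bh]-\bh\|_{L^2(\Gamma)}\le\frac14\|\bh\|_{L^2(\Gamma)}$. Fix such an
$n$ for which Lemma~\ref{lem:runge}(a) also holds at $x_0$.

Suppose that $\mathcal N_{\mathcal K}$ meets some $n$-slice in a non-negligible
set, and let $\mathcal Y'$ be given by Lemma~\ref{lem:median}. Since
$\dim\mathcal X=3$, some unit vector $\bh\in\mathcal X$ has
$R\bh\in\mathcal Y'$. For $\bu=\bu[R\bh]$, estimate \eqref{eq:compact} shows
that $\bu/\|\bu\|_{L^2(\Gamma)}$ restricts to an element of $\mathcal T$. Its
inner product with $\bh$ is at least $\frac34/\frac54=\frac35>\frac14$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:outer} and~\ref{lem:inner}, outside countably many thin sets
every matching configuration has $\Omega_f'=\Omega_f$ and $\bu'=\bu$. Consider
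the first loading, and normalize the pressures so that $p'=p$. Comparing the
equations \eqref{eq:S} gives $q'=q$ and $(\beta'-\beta)\Pt\bu=\mathbf 0$ on
$\Gamma$. Comparing the equations \eqref{eq:D} gives $K'\nabla q'=K\nabla q$.
Hence $(K'-K)q$ is constant on each $\Gamma_j$.

If $(K',\alpha')\ne(K,\alpha)$, the loading $\bg^1$ therefore belongs to one of
the closed subspaces
\[
 \{\bg:\Pt\bu[\bg]=\mathbf 0\text{ on }\Gamma\},\qquad
 \{\bg:\text{the true pressure $q$ is constant on each }\Gamma_j\}.
\]
By Lemma~\ref{lem:runge}(b), the first does not contain all $\mathcal Y_n$. If
an inlet loading lies in the second, test \eqref{eq:D} with $q$ minus these
constants. This gives $\nabla q=\mathbf 0$, and then $\bu\cdot\bn=0$ on
$\Gamma$. By Lemma~\ref{lem:runge}(b), the second subspace does not contain all
$\mathcal Y_n$ either. The corresponding sets of experiments are thus thin.
Hence $\mathcal N$ is covered by countably many thin sets, which proves (i) and
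(ii).
\end{proof}

\section{An example of exceptional loadings}
\label{sec:example}

The classical toroidal Stokes flows show that Theorem~\ref{thm:main} cannot be
extended to every nonzero loading.

\begin{theorem}[Invisible porous balls]\label{thm:invisible}
Let $d=3$, let $k\ge2$ be an integer, and let $\Omega_p=\{|x|<R\}$ have closure
in $\Omega$. Suppose that $\alpha/\sqrt K=(k-1)/R$. Then there is a
$(2k+1)$-dimensional space of loadings for which the velocity in $\Omega_f$ is
the same as in the absence of the porous ball.
\end{theorem}

\begin{proof}
Let $H$ be a homogeneous harmonic polynomial of degree $k$, and set
$\bu:=x\times\nabla H$. This field is harmonic, solenoidal, homogeneous of
degree $k$, and orthogonal to $x$. It is therefore a Stokes flow in $\Omega$
with $p=0$, and
\[
 2\E(\bu)x=(x\cdot\nabla)\bu+\nabla(\bu\cdot x)-\bu=(k-1)\bu .
\]
On $\Gamma$ we have $\bn=-x/R$, so $\bu\cdot\bn=0$ and $-\bT\bn=\beta\Pt\bu$.
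Thus $(\bu,0,0)$ is a state with loading $\bu|_{\partial\Omega}$. The
polynomials $H$ form a space of dimension $2k+1$. If the loading vanishes, then
$\bu=\mathbf 0$ by harmonicity, so $H$ is radial and hence zero.
\end{proof}

\section{Conclusions}

For Lipschitz configurations with a connected free-flow region and positive
constant coefficients, one generic flow in three dimensions, or two in the
plane, identifies the sharp Stokes--Darcy model from an arbitrarily small
observation window in the fluid. This gives a uniqueness basis for
reconstructions from few loadings, such as those in~\cite{ZLZ}.

The theorem does not certify a particular deterministic loading, and it gives
no stability estimate for noisy data or for the regularized model. We do not
know whether one generic flow suffices in the plane, or whether a single
loading can identify all true configurations simultaneously.

\appendix

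\section{Supporting lemmas}
\label{app:support}

\begin{lemma}[Interfaces in analytic zero sets]\label{lem:zeros}
Let $\Theta\not\equiv0$ be analytic on a connected open set $V\subset\Omega$,
and let $\mathcal C'$ be a configuration with
$\Gamma'\cap V\subset\{\Theta=0\}$. Then almost every point of $\Gamma'\cap V$
lies in a rational ball $B\subset V$ such that $\Gamma'\cap B$ is an analytic
hypersurface and $\Omega_f'\cap B$ is a component of $B\setminus\{\Theta=0\}$.
\end{lemma}

\begin{proof}
The set $S_k$ of zeros of order exactly $k$ is covered by countably many
connected analytic hypersurfaces $M$, namely regular zero sets of derivatives
of order $k-1$. If $S_k\cap M$ has positive surface measure, all derivatives of
order less than $k$ vanish on $M$. Near a point of $S_k\cap M$ we then have
$\Theta=\rho^k\theta$, where $\rho$ is a defining function of $M$ and
$\theta\ne0$. Thus the zero set is an analytic hypersurface near almost every
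point of $\Gamma'\cap V$. Choose a small rational ball about such a point that
this hypersurface cuts into two sides. Each side misses $\Gamma'$, so it lies in
one phase. Both phases occur, and the assertion follows.
\end{proof}

The next lemma uses the $L^2$ theory of Neumann problems. Let $O\subset\R^d$ be
a bounded Lipschitz domain with connected boundary. For Neumann data in
$L^2(\partial O)$ of mean zero, there is a harmonic function whose gradient has
its nontangential maximal function in $L^2(\partial O)$ and attains the data
nontangentially almost everywhere~\cite{JerisonKenig,Verchota}. For a traction
in $L^2(\partial O)^d$ orthogonal to the infinitesimal rigid motions, there is a
Stokes flow for which $(\nabla\bu,p)$ has the same
properties~\cite{DKV,MitreaWright}. These solutions have finite energy, so they
agree with the variational solutions up to a constant or an infinitesimal rigid
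motion.

\begin{lemma}[Vertical limits]\label{lem:limits}
Let $(\bu,p,q)$ be a state of any configuration, with loading $\bg$.
\begin{enumerate}
\item[(a)] Let $\Omega_f$ be the region above a Lipschitz graph in a cylinder
$Q$, and let $F\subset Q\cap\Omega$ be compact. Then
$y'\mapsto\sup\{|\bT(y',y_d)|:(y',y_d)\in F\cap\Omega_f\}$ is square integrable.
For almost every $x\in\Gamma\cap Q$,
\[
 -\bT(x+t\mathbf e_d)\bn(x)\to(q\,\bn+\beta\Pt\bu)(x)\qquad\text{as }t\downarrow0 .
\]
\item[(b)] Let $\Omega_p$ be the region above a Lipschitz graph in $Q$, and let
$F\subset Q$ be compact. Then the corresponding supremum of $|\nabla q|$ is
square integrable. The quantity $-K\nabla q(x+t\mathbf e_d)\cdot\bn_p(x)$ tends
to $\bu\cdot\bn_p$ almost everywhere on $\Gamma\cap Q$, and to $\bg\cdot\bn_p$
almost everywhere on $\Gamma_p\cap Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assertions are local. For (a), take a small graph cylinder
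$Q'\subset Q\cap\Omega$ with the same vertical direction about a point of
$\Gamma$. Let $O:=Q'\cap\Omega_f$, and let $\chi\in C_c^\infty(Q')$ equal one
near that point. By \eqref{eq:S}, the pair $(\chi\bu,\chi p)$ solves a Stokes
system in $O$ with force in $L^2$, divergence in $H^1$ and traction in
$L^2(\partial O)$. Extend the force and the divergence to $\R^d$, and subtract
the corresponding volume potentials, which lie in
$H^2_{\rm loc}\times H^1_{\rm loc}$. The remainder is a variational Stokes flow
with $L^2$ traction, to which the quoted result applies. Vertical segments are
nontangential. The stress of the potentials is in $H^1_{\rm loc}$, so its
vertical supremum is locally square integrable and its vertical limits equal its
trace. This proves (a).

For (b), equation \eqref{eq:D} gives Neumann data in $L^2$ on all of
$\partial\Omega_p$. The same argument therefore applies to $\chi q$ at every
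boundary point.
\end{proof}

\begin{lemma}[Measurability]\label{lem:suslin}
For every class $\mathcal K$, the set $\mathcal N_{\mathcal K}$ is Suslin.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, the geometries in $\mathcal K$ form a compact
metric space under uniform convergence of the graph functions $f_j$. Extend a
state to an element of $H^1(\Omega)^d\times L^2(\Omega)\times H^1(\Omega)$ with
$\bu'=\bg$ on $\partial\Omega$, which is possible by \eqref{eq:restriction}.
The boundary terms in \eqref{eq:D} then combine to
$\int_{\Omega_p'}\Div(\psi\bu')\dx$. It suffices to impose \eqref{eq:S} and
\eqref{eq:D} for countably many test functions in $C_c^\infty(\Omega)^d$ and
$C^\infty(\overline\Omega)$.

Volume integrals and the traces $y'\mapsto(\bu',q')(y',f_j(y'))$, taken in
$L^2$, depend continuously on the geometry and the fields. The map
$f_j\mapsto\nabla f_j\in L^2$ is weakly continuous, hence Borel, so the surface
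integrals are Borel. The remaining conditions, namely incompressibility, the
boundary values and agreement in $\omega$, are closed. Thus
$\mathcal N_{\mathcal K}$ is the projection of a Borel subset of a Polish space.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BJ} G.~S. Beavers and D.~D. Joseph. Boundary conditions at a naturally
permeable wall. \emph{J. Fluid Mech.}, 30:197--207, 1967.

\bibitem{Saffman} P.~G. Saffman. On the boundary condition at the surface of a
porous medium. \emph{Stud. Appl. Math.}, 50:93--101, 1971.

\bibitem{JM} W.~J\"ager and A.~Mikeli\'c. On the interface boundary condition of
Beavers, Joseph, and Saffman. \emph{SIAM J. Appl. Math.}, 60:1111--1127, 2000.

\bibitem{LSY} W.~J. Layton, F.~Schieweck, and I.~Yotov. Coupling fluid flow with
porous media flow. \emph{SIAM J. Numer. Anal.}, 40:2195--2218, 2003.

\bibitem{ZLZ} M.~Zhou, J.~Li, and S.~Zhu. A level-set method for shape and
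topology optimization of Stokes--Darcy flows with Beavers--Joseph--Saffman
coupling. arXiv:2611.11769, 2026.

\bibitem{JRQY} Y.~Jia, H.~Ren, F.~Qu, and J.~Yang. Simultaneous reconstruction
of multiple unknowns in Stokes--Darcy system from partial boundary data.
arXiv:2607.00677, 2026.

\bibitem{ACFKO} C.~Alvarez, C.~Conca, L.~Friz, O.~Kavian, and J.~H. Ortega.
Identification of immersed obstacles via boundary measurements.
\emph{Inverse Problems}, 21:1531--1552, 2005.

\bibitem{Ballerini} A.~Ballerini. Stable determination of an immersed body in a
stationary Stokes fluid. \emph{Inverse Problems}, 26:125015, 2010.

\bibitem{CakoniKress} F.~Cakoni and R.~Kress. Integral equations for inverse
problems in corrosion detection from partial Cauchy data.
\emph{Inverse Probl. Imaging}, 1:229--245, 2007.

\bibitem{Bacchelli} V.~Bacchelli. Uniqueness for the determination of unknown
boundary and impedance with the homogeneous Robin condition.
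\emph{Inverse Problems}, 25:015004, 2009.

\bibitem{FriedmanIsakov} A.~Friedman and V.~Isakov. On the uniqueness in the
inverse conductivity problem with one measurement.
\emph{Indiana Univ. Math. J.}, 38:563--579, 1989.

\bibitem{KangSeo} H.~Kang and J.~K. Seo. Inverse conductivity problem with one
measurement: uniqueness of balls in $\R^3$.
\emph{SIAM J. Appl. Math.}, 59:1533--1539, 1999.

\bibitem{LTY} H.~Liu, C.-H. Tsou, and W.~Yang. On Calder\'on's inverse inclusion
problem with smooth shapes by a single partial boundary measurement.
arXiv:2006.10586, 2020.

\bibitem{Random} Inverse problems with a single random measurement. Preprint,
arXiv:2612.13517, 2026.

\bibitem{Polynomial} Identifying piecewise polynomial conductivities with a
single boundary measurement. Preprint, arXiv:2612.09272, 2026.

\bibitem{Lax} P.~D. Lax. A stability theorem for solutions of abstract
differential equations, and its application to the study of the local behavior
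of solutions of elliptic equations.
\emph{Comm. Pure Appl. Math.}, 9:747--766, 1956.

\bibitem{AlbertiCapdeboscq} G.~S. Alberti and Y.~Capdeboscq. Combining the Runge
approximation and the Whitney embedding theorem in hybrid imaging.
\emph{Int. Math. Res. Not.}, 2022(6):4387--4406.

\bibitem{Alberti} G.~S. Alberti. Non-zero constraints in elliptic PDE with
random boundary values and applications to hybrid inverse problems.
\emph{Inverse Problems}, 38:124005, 2022.

\bibitem{CakoniVogelius} F.~Cakoni and M.~S. Vogelius. Singularities almost
always scatter: regularity results for non-scattering inhomogeneities.
\emph{Comm. Pure Appl. Math.}, 76:4022--4047, 2023.

\bibitem{SaloShahgholian} M.~Salo and H.~Shahgholian. Free boundary methods and
non-scattering phenomena. \emph{Res. Math. Sci.}, 8:58, 2021.

\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}.
Springer, 1995.

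\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential
Equations of Second Order}. Springer, second edition, 1983.

\bibitem{ForsytheGolub} G.~E. Forsythe and G.~H. Golub. On the stationary values
of a second-degree polynomial on the unit sphere.
\emph{J. Soc. Indust. Appl. Math.}, 13:1050--1068, 1965.

\bibitem{JerisonKenig} D.~S. Jerison and C.~E. Kenig. The Neumann problem on
Lipschitz domains. \emph{Bull. Amer. Math. Soc. (N.S.)}, 4:203--207, 1981.

\bibitem{Verchota} G.~Verchota. Layer potentials and regularity for the
Dirichlet problem for Laplace's equation in Lipschitz domains.
\emph{J. Funct. Anal.}, 59:572--611, 1984.

\bibitem{DKV} B.~E.~J. Dahlberg, C.~E. Kenig, and G.~C. Verchota. Boundary value
problems for the systems of elastostatics in Lipschitz domains.
\emph{Duke Math. J.}, 57:795--818, 1988.

\bibitem{MitreaWright} M.~Mitrea and M.~Wright. \emph{Boundary Value Problems
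for the Stokes System in Arbitrary Lipschitz Domains}. Ast\'erisque 344, 2012.

\end{thebibliography}

\end{document}
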